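\documentclass{revtex4}
\usepackage{amsmath}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\dq}{\delta q}
\newcommand{\dQ}{\delta Q}
\newcommand{\qb}{\overline{\delta q}}

\begin{document}

\title{A Short Proof of the Criterion for Full Replica Symmetry Breaking\\ at a Marginal One-Step Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider glassy systems with a standard Mode-Coupling transition at a temperature $T_d$. Rizzo argued that their marginal one-step (1RSB) solution has no full Replica-Symmetry-Breaking (FRSB) continuation close to $T_d$, and that a Gardner transition at $T_G$, opening above the breaking point, forces a temperature $T_G<T_*<T_d$ where the obstruction is lifted. We give a short proof within the same replica Landau theory, for solutions uniformly close to the 1RSB one. When a Parisi matrix is cut into layers of zeros and ones, the equation of state requires one function to vanish between any two values of the overlap. Close to $T_d$ this function is strictly increasing, which excludes FRSB. The same identity gives the heights of the two plateaus. The argument extends from cubic order to any polynomial or absolutely convergent expansion. Just below $T_*$ it produces a FRSB branch, provided the longitudinal modes are regular and a combination of quartic couplings is positive. If that combination is negative no such branch exists.
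\end{abstract}
\maketitle

\section{Introduction}

Below the dynamical temperature $T_d$, a discontinuous mean-field spin glass has a family of one-step Replica-Symmetry-Breaking (1RSB) solutions labelled by the breaking point $m$. This family is used to count metastable states \cite{Monasson95}. It loses stability at a marginal point $m_G(T)$, which in the spherical $p$-spin model describes aging \cite{Cugliandolo93}. Montanari and Ricci-Tersenghi \cite{Montanari03} proposed that generically the family goes on beyond $m_G(T)$ as a full RSB (FRSB) branch. Rizzo \cite{Rizzo13} showed that this depends on the ratio $\lambda=w_2/w_1$ of two cubic couplings. His conclusions, which we prove again here, are the following.
\begin{itemize}
\item The continuous part of a FRSB branch that leaves a 1RSB solution is born at $x=\lambda$. If $\lambda(T_d)<1$ there is therefore no such branch close to $T_d$.
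\item If the marginal line also reaches a Gardner transition \cite{Gardner85}, whose continuous part opens above the breaking point, then $\lambda=m_G$ at some $T_*$ with $T_G<T_*<T_d$.
\item If $m_G<\lambda<1$ and the longitudinal modes are regular, the cubic theory has a solution with two plateaus beyond the marginal point.
\end{itemize}

The derivation in \cite{Rizzo13} follows the method of Parisi \cite{Parisi80}, which was applied to the Potts glass in \cite{Gross85,Goldbart85} and more recently to the spin glass in a field in \cite{Holler20}. One obtains a non-linear integral equation for $q(x)$, differentiates it, divides by $\dot q(x)$ and differentiates again. This requires a piecewise smooth $q(x)$ and gives no information at a jump, so the plateaus need a second computation. Another route is a perturbative two-step solution \cite{Charbonneau14}.

The proof below replaces these computations by one multiplication rule for block matrices, eq.~(\ref{rule}), and Rolle's theorem. The resulting identity, eq.~(\ref{slope}), is the counterpart of the twice differentiated equation. It holds, however, for every Parisi function, including across its jumps. It needs no regularity of $q(x)$, it gives the plateaus too, and the terms beyond cubic order can be bounded by the same rule.

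Several ingredients are borrowed. Writing a hierarchical matrix as a sum of block matrices is standard. The use of the inverse function $x(q)$ and of its integral is taken from the solution of the spherical model \cite{Crisanti92}. For that model, convexity and Rolle's theorem have been used to bound the number of overlap values \cite{Crisanti92,Talagrand06,Jagannath18}, and this is the closest precedent for our argument. The quartic combination that fixes the slope of $q(x)$ is due to Goldbart and Elderfield \cite{Goldbart85}, see also \cite{Holler20}. There are also rigorous results for particular Ising models, on the equilibrium Gardner transition \cite{Zhou26} and on Parisi measures at fixed $m$ \cite{Pei26}. None of these results is used in the proofs.

Section \ref{results} states the criterion and deduces its consequences for $T_d$ and $T_*$. Section \ref{onset} contains the whole proof at cubic order, which is the order treated in \cite{Rizzo13}. Section \ref{higher} adds the higher orders. Section \ref{endpoint} recovers the end point of the branch in the truncated model, and section \ref{conclusions} concludes.

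\section{Branches of 1RSB and FRSB Solutions}
\label{results}

\subsection{The criterion}

Take a 1RSB matrix with blocks of size $m$ and overlaps $q_0<q_1$. Add to each diagonal block the same symmetric matrix $\dQ$, with entries $\dq_{ab}$ and zero diagonal. The replicated Gibbs free energy per block is invariant under permutations inside the block, whatever the value of $q_0$. We name six of its couplings:
\beq
\begin{split}
G={}&\frac{m_1}{2}\sum_{ab}\dq_{ab}^2-\frac16\Big(w_1\,{\rm Tr}\,\dQ^3+w_2\sum_{ab}\dq_{ab}^3\Big)\\
&-\frac1{24}\Big(y_1\sum_{ab}\dq_{ab}^4+y_2\sum_{abc}\dq_{ab}^2\dq_{bc}\dq_{ca}+y_3\,{\rm Tr}\,\dQ^4\Big)+\dots
\end{split}
\label{G}
\eeq
The dots stand for all the other invariants, of any degree. At a 1RSB solution $m_1$ is the replicon eigenvalue, and the solution is {\it marginal} if $m_1=0$. We assume $w_1>0$ and set
\beq
\lambda=\frac{w_2}{w_1}\,,\qquad \kappa=y_1-y_2\lambda+y_3\lambda^2 .
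\eeq

Define the symmetric matrix $F$ by $dG=\sum_{a\ne b}F_{ab}\,d\dq_{ab}$. It is a sum of monomials, $F_{ab}=\sum_\Gamma c_\Gamma\Gamma_{ab}$. A monomial of degree $d$ is a product of $d$ entries of $\dQ$, with all indices other than $a,b$ summed freely. We assume that the coefficients are continuous in the parameters $(T,m,q_0,q_1)$. We also assume that the sum is finite or, more generally, that locally in the parameters $\sum_\Gamma\sup|c_\Gamma|\,\rho^{d(\Gamma)}<\infty$ for some $\rho>0$.

In the Parisi ansatz $\dQ$ is described by a non-decreasing function $\dq(x)$ on $m<x<1$. We write
\beq
u=\inf\dq\,,\qquad v=\sup\dq\,,\qquad \epsilon=\max(|u|,|v|)\,.
\eeq
A {\it solution} satisfies $F_{ab}=0$ for $a\neq b$. It is FRSB if it has a {\it continuous part}, that is, an interval on which $\dq(x)$ is continuous and strictly increasing. A {\it FRSB branch} leaving a 1RSB solution is a family of FRSB solutions with $\epsilon\to0$ whose parameters tend to those of the 1RSB solution.

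For the existence statements we need, as in \cite{Rizzo13}, {\it regular longitudinal modes}. This means two things. First, $q_0$ either vanishes identically or can be eliminated through its own equation, leaving an expansion of the above kind. (The elimination only adds monomials containing a fully summed factor, so it does not change the six couplings.) Second, the remaining Hessian has a non-zero eigenvalue along $\dq(x)={\rm const}$.

\medskip
\noindent{\bf Theorem.} {\it Under the above assumptions on $G$ the following hold.
\begin{itemize}
\item[(i)] There is a constant $K$ such that every solution with small enough $\epsilon$ takes at most two values in each of the regions $x<\lambda-K\epsilon$ and $x>\lambda+K\epsilon$. Both $K$ and the threshold on $\epsilon$ are locally uniform in the parameters. In particular the continuous part of a FRSB branch shrinks to $x=\lambda$, and no FRSB branch leaves a 1RSB solution with $\lambda<m$ or $\lambda>1$.

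\item[(ii)] Consider a marginal solution with $m<\lambda<1$ and regular longitudinal modes. Expand $G$ around a sufficiently close 1RSB solution with $m_1<0$. If $G$ is cubic, there is a solution made of two plateaus that meet at $x=\lambda$, with heights
\beq
u=\frac{m_1}{w_1(\lambda-m)}+O(m_1^2)\,,\qquad v=\frac{-m_1}{w_1(1-\lambda)}+O(m_1^2)\,.
\label{heights}
\eeq

\item[(iii)] In the situation of (ii), allow $G$ to have higher-order terms. If $\kappa>0$ at the marginal point, there is a FRSB solution with two plateaus of heights (\ref{heights}), joined by a continuous part of slope $w_1/\kappa+O(m_1)$. If $\kappa<0$, no FRSB branch leaves the marginal solution.
\end{itemize}}

Parts (i) and (ii) contain the criterion of \cite{Rizzo13}. That paper notes that the shape of the continuous part depends on the quartic terms, but does not compute it. Part (iii) supplies this step. It also shows that the sign condition cannot be omitted when the step in (ii) is interpreted as the beginning of a FRSB branch.

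\subsection{No FRSB branch close to $T_d$}

Suppose that the marginal solutions form a continuous line for $T\le T_d$, with $m_G(T_d)=1$ and $m_G(T)<1$ below $T_d$. At $T_d$ the ratio $\lambda$ is the exponent parameter of Mode-Coupling Theory \cite{ParisiRizzo13}. As in \cite{Rizzo13}, we call the transition standard if $\lambda(T_d)<1$, and we assume this.

By continuity, $m-\lambda$ is bounded below by a positive constant near the dynamical point. For small $\epsilon$ the whole interval $m<x<1$ then lies in the region $x>\lambda+K\epsilon$. By (i), {\it a fixed neighborhood of the dynamical point contains no FRSB solution}. In particular no FRSB branch leaves the marginal solution for $T$ close to $T_d$. Part (i) makes no assumption on the longitudinal eigenvalue, so its vanishing at $T_d$ does no harm.

\subsection{Existence of $T_*$}

Suppose in addition that the marginal line reaches a Gardner transition at $T_G<T_d$. As in \cite{Rizzo13}, this means that the equilibrium solutions below $T_G$ form a FRSB branch leaving the marginal solution at $T_G$, with a continuous part born at a point $x_G>m_G(T_G)$.

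By (i) we have $x_G=\lambda(T_G)$. The continuous function $\lambda(T)-m_G(T)$ is thus positive at $T_G$ and negative at $T_d$. Its first zero above $T_G$ satisfies
\beq
\lambda(T_*)=m_G(T_*)\,,\qquad T_G<T_*<T_d\,.
\eeq
Since $m_G(T_*)<1$, just below $T_*$ we have $m_G<\lambda<1$. There (ii) and (iii) apply whenever the longitudinal modes are regular. If the degenerate case $x_G=m_G(T_G)$ is admitted, the same argument gives a zero with $T_G\le T_*<T_d$.

\section{The Onset of FRSB at Cubic Order}
\label{onset}

For $u\le t<v$ let $E_t$ be the matrix with entry $1$ if $a=b$ or $\dq_{ab}>t$, and $0$ otherwise. It is block diagonal, and its block size is the inverse Parisi function $x(t)=\inf\{x:\dq(x)>t\}$, which lies in $[m,1]$. With $I$ the identity and $J$ the matrix of ones, we have entry by entry
\beq
\dQ=uJ+\int_u^vE_t\,dt-vI\,.
\label{layers}
\eeq
The blocks are nested, hence
\beq
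E_tE_s=E_sE_t=x(s)\,E_t\qquad (t\le s)\,.
\label{rule}
\eeq
As usual, matrix identities are established for finitely many integer block sizes and read as polynomial identities in those sizes. They then pass to any $x(t)$ by dominated convergence.

If $G$ is cubic, the monomials in $F$ have at most two factors. Those that do not link $a$ to $b$ are constants, because all replicas of a Parisi matrix are equivalent. The others are $\dq_{ab}^2$, $(\dQ^2)_{ab}$ and $\dq_{ab}$, the last possibly multiplied by a row sum or a total sum. By (\ref{layers}) every row sum equals $-\qb$, where $\qb\equiv v-mu-\int_u^vx(t)\,dt$. Therefore, for some coefficient $c$,
\beq
F_{ab}={\rm const}+(m_1+c\,\qb)\,\dq_{ab}-\frac{w_1}{2}(\dQ^2)_{ab}-\frac{w_2}{2}\dq_{ab}^2\,.
\eeq
Squaring (\ref{layers}) by means of (\ref{rule}) gives, up to multiples of $I$ and $J$,
\beq
\dQ^2=-2\int_u^vh(t)\,E_t\,dt\,,\qquad h(t)\equiv v-\int_t^vx(s)\,ds\,.
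\label{square}
\eeq
An off-diagonal entry of $E_t$ equals $1$ exactly when $t<\dq_{ab}$. Thus, with $F_0$ independent of $a$ and $b$,
\beq
F_{ab}=F_0+\int_u^{\dq_{ab}}\Lambda(t)\,dt\,,
\label{force}
\eeq
where $\Lambda(t)=m_1+c\,\qb+w_1h(t)-w_2t$. This function is Lipschitz, and almost everywhere
\beq
\Lambda'(t)=w_1\,\big(x(t)-\lambda\big)\,.
\label{slope}
\eeq

{\it Proof of (i), with $K=0$.} Let a solution take three values $t_1<t_2<t_3$ at points $x_1<x_2<x_3$. By (\ref{force}) and Rolle's theorem, $\Lambda$ has a zero in $(t_1,t_2)$ and another in $(t_2,t_3)$. On $(t_1,t_3)$ we have $x_1\le x(t)\le x_3$. If $x_1>\lambda$ or $x_3<\lambda$, eq.~(\ref{slope}) makes $\Lambda$ strictly monotone there, a contradiction.

{\it Proof of (ii).} Choose $x(t)\equiv\lambda$, so that $\Lambda$ is constant and $\qb=(\lambda-m)u+(1-\lambda)v$. By (\ref{force}) it is enough to solve
\beq
\Lambda(v)=m_1+c\,\qb+w_1(1-\lambda)v=0\,,\qquad F_0=m_1u+L\,\qb+O(\epsilon^2)=0\,.
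\label{two}
\eeq
Here $m_1\dq_{ab}+L\,\qb$ is the linear part of $F_{ab}$. The longitudinal eigenvalue is $m_1+(1-m)L$, so $L\neq0$ at the marginal point. Since $m<\lambda<1$, the linearization of (\ref{two}) in $(u,v)$ is invertible there. The implicit function theorem gives a solution with $u,v=O(m_1)$. The second equation then says that $\qb=O(m_1^2)$, and the first gives (\ref{heights}). Finally $u<v$, because $m_1<0$.

\section{The Effect of the Higher Orders}
\label{higher}

\subsection{Location of the continuous part}

We show that (\ref{force}) remains true and that (\ref{slope}) changes only by $O(\epsilon)$. Regard $J$ and $I$ as two more layers, at $t=-\infty$ and $t=+\infty$, with block sizes $m$ and $1$. Then (\ref{layers}) reads $\dQ=\int E_t\,\nu(dt)$, for a signed measure $\nu$ of total variation at most $4\epsilon$. Insert this in a monomial $\Gamma$ of degree $d$, so that its factors become layers $E_{t_1},\dots,E_{t_d}$.

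The summed indices can be removed one at a time. Factors with two equal indices are $1$ and are dropped, and an index that occurs in no factor gives $m$. Otherwise let $t_1$, say, be the highest level among the factors containing the index $c$. Then
\beq
\sum_c(E_{t_1})_{ca_1}\prod_{j>1}(E_{t_j})_{ca_j}=x(t_1)\prod_{j>1}(E_{t_j})_{a_1a_j}\,,
\eeq
because $c$ runs over one block of $E_{t_1}$, on which the other factors are constant. In the end only factors $(E_t)_{ab}$ are left, and their product equals the one of highest level. The result is therefore a constant or $W\,(E_{t_i})_{ab}$. Here $W\in[0,1]$ is a power of $m$ times some of the $x(t_j)$ with $j\ne i$, each taken once. The choice of $i$ and of these factors depends only on the order of the levels, with ties broken in a fixed way.

The layer $J$ contributes a constant and $I$ vanishes off the diagonal. Hence $\Gamma_{ab}$ has the form (\ref{force}), with
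\beq
\Lambda_\Gamma(t)=\sum_{i=1}^d\int W_i\big|_{t_i=t}\,\prod_{j\ne i}\nu(dt_j)\,,
\label{LG}
\eeq
where $W_i=W$ if the factor $i$ survives and $W_i=0$ otherwise. When $t$ moves to $t'$, the integrand changes only if some $t_j$ lies between them. It follows that
\beq
|\Lambda_\Gamma(t)-\Lambda_\Gamma(t')|\le d(d-1)(4\epsilon)^{d-2}\,|t-t'|\,.
\eeq
Summing over the monomials with $d\ge3$ we find $|\Lambda'(t)-w_1(x(t)-\lambda)|\le w_1K\epsilon$ almost everywhere, with $K$ locally uniform. The proof of (i) now applies with $x_1>\lambda+K\epsilon$ or $x_3<\lambda-K\epsilon$.

\subsection{Slope and existence of the continuous part}

Split (\ref{LG}) according to the order of the levels. It becomes a sum of products of iterated integrals of $1$ and $x$, over $[u,t]$ and over $[t,v]$, times powers of $u$, $v$ and $m$. A derivative in $t$ removes one integration and leaves a factor $\pm1$ or $\pm x(t)$. Thus
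\beq
\Lambda'(t)=A(t)\,x(t)-D(t)\,,\qquad A=w_1+O(\epsilon)\,,\quad D=w_2+O(\epsilon)\,,
\eeq
where $A$ and $D$ are sums of the same type. For some constant $C$, a monomial of degree $d\geq3$ contributes at most $C^d\epsilon^{d-2}$ to $A$ and $D$, and at most $C^d\epsilon^{d-3}$ to their derivatives. No factorial appears, because the orderings partition the domain of integration.

On an interval where $\Lambda$ vanishes we have $x=D/A=\lambda+O(\epsilon)$, and so $Ax'=D'-A'x$. On the right-hand side the degrees $d\ge4$ give $O(\epsilon)$. For $d=3$ no integration is left, and the contribution is a polynomial in $x(t)$. We may compute it with $x$ constant, in which case it is minus the third derivative of $F_{ab}$ with respect to $t=\dq_{ab}$.

For constant $x$, the computation leading to (\ref{square}) shows that matrices with entries $t^j$ and $t^k$ ($j,k\ge1$) have a product with leading term $-x\,t^{j+k}$. The monomials
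\beq
\dq_{ab}^3\,,\qquad \dq_{ab}(\dQ^2)_{ab}\,,\qquad\sum_c\dq_{ac}^2\dq_{cb}\,,\qquad(\dQ^3)_{ab}
\eeq
therefore have leading terms $t^3$, $-xt^3$, $-xt^3$ and $x^2t^3$. They and their transposes come from the three quartic terms in (\ref{G}). Every other monomial of degree three has a factor lying on no simple path from $a$ to $b$. That part sums to a constant, so the degree in $t$ is lower. The polynomial is thus $y_1-y_2x+y_3x^2$, and
\beq
w_1\,x'(t)=\kappa+O(\epsilon)\qquad\text{on any interval where }\Lambda=0\,.
\label{kappa}
\eeq
By (\ref{force}), $\Lambda$ vanishes on the range of a continuous part. Since $x(t)$ cannot decrease, $\kappa<0$ excludes a FRSB branch.

Now let $\kappa>0$. Put $t=u+(v-u)s$ and $X(s)=x(t)$, with $0\le s\le1$. The above expressions become convergent power series in $(X,u,v)$. They are defined for small $u,v$ and for $X$ in a bounded subset of $C[0,1]$, monotone or not. We solve
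\beq
AX-D=0\,,\qquad\Lambda(v)=0\,,\qquad F_0=0\,.
\label{three}
\eeq
At $(X,u,v)=(\lambda,0,0)$ the left-hand sides equal $(0,m_1,0)$. At the marginal point the linearization is block triangular and invertible. Indeed, the derivative of the first equation in $X$ is $w_1$ times the identity. The other two do not depend on $X$ when $u=v=0$, and have the same linearization in $(u,v)$ as (\ref{two}).

The implicit function theorem gives a solution with $X-\lambda,\,u,\,v=O(m_1)$. Eqs.~(\ref{two}) and the expression for $\qb$ change by $O(m_1^2)$, so (\ref{heights}) still holds and $u<v$. By (\ref{three}), $\Lambda$ vanishes on $[u,v]$ and $F=0$. By (\ref{kappa}), whose derivation did not use monotonicity, $x(t)$ is strictly increasing. Its values are close to $\lambda$ and so lie in $(m,1)$. Its inverse, completed by the plateaus $u$ and $v$, is the required FRSB solution. This proves (iii).

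\section{The End of the FRSB Branch in the Truncated Model}
\label{endpoint}

The end point of the branch is not a local question, and in \cite{Rizzo13} it is studied analytically in a truncated model. Eq.~(\ref{square}) solves this model too. Its equation of state for the full replica matrix $Q$ is
\beq
g(q_{ab})+(Q^2)_{ab}=0\,,\qquad g(t)=(1+2\tau)\,t+y\,t^3-t^{1-\eta}\,,
\eeq
where $\tau$ is the reduced temperature, $y>0$ and $0<\eta<1$. We look for a $q(x)$ that vanishes for $x<m$ and rises continuously from $u>0$ to $v>u$ on $(m,1)$.

Now $Q=\int_0^vE_t\,dt-vI$, with $x(t)=m$ for $t<u$. By (\ref{square}) the equation reads $g(t)=2\int_0^th(s)\,ds$ on $[u,v]$. This is equivalent to
\beq
x(t)=\tfrac12g''(t)\quad(u<t<v)\,,\qquad g'(v)=2v\,,\qquad g(u)=ug'(u)-mu^2\,.
\eeq
So $v$ does not depend on $m$, and $u$ parametrizes the branch. The breaking point and the length of the first plateau are
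\beq
m(u)=2yu+\eta\,u^{-1-\eta}\,,\qquad \tfrac12g''(u)-m(u)=\frac u2\,m'(u)\,.
\eeq
The length is non-negative exactly for $u\ge u_e\equiv[\eta(1+\eta)/(2y)]^{1/(2+\eta)}$. For $t\ge u_e$ we also have $x'(t)\ge(2+\eta)y>0$. Hence a root $v>u_e$ of $g'(v)=2v$ with $g''(v)<2$ gives an admissible solution precisely when $u_e\le u<v$. The branch ends at $u=u_e$, where the first plateau disappears and $m(u)$ has its minimum. For small $\eta$ this gives $m_{end}\simeq2\sqrt{2y\eta}$, as found in \cite{Rizzo13}.

\section{Conclusions}
\label{conclusions}

Near a 1RSB matrix, the equation of state forces $\Lambda$ to vanish between any two values of $\dq(x)$, and the slope of $\Lambda$ is $w_1(x-\lambda)+O(\epsilon)$. Under the assumptions of section \ref{results}, this accounts for the absence of a FRSB branch close to $T_d$, for the existence of $T_*$ and for the two plateaus.

These are statements about solutions of the replica equations. We have not studied the full Hessian of the FRSB solutions, and the theorem does not concern solutions far from the 1RSB one. The relation between these branches and off-equilibrium dynamics is a hypothesis in \cite{Rizzo13}, and we have not addressed it.

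\end{document}
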